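\documentclass[12pt,a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bn}{\mathbf{n}}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ann}{Ann}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ev}{ev}

\title{\textbf{Controllability of multitime linear PDE systems is undecidable}}
\author{Claude}
\date{Autonomous unpublished manuscript}

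\begin{document}

\maketitle

\begin{abstract}
We study autonomous linear PDE systems of first order with $m$ times, whose controls are restricted only by the complete integrability conditions. For every $m\geq2$, no algorithm decides whether such a system with integer matrices is completely controllable, that is, controllable between any two strictly ordered multitimes. This holds in a suitable fixed dimension, with fixed drift matrices, and among systems satisfying the Kalman rank condition. There is also one fixed system whose controllable integer phases form an undecidable set.

The proof rests on two further results. For $m\geq2$, the sets of horizons at which controllability fails are exactly the centrally symmetric zero sets of real exponential polynomials that contain the origin. Moreover, the existence of a real zero is undecidable for exponential polynomials in two variables with rational Taylor coefficients.
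\end{abstract}

AMS Subject Classification: 93B05, 93C20, 35N05; 03D35, 11U05, 11R06.

Keywords: multitime controllability, multitime reachability, exponential polynomial, Pisot number, Hilbert's tenth problem.

\section{Introduction}

A multitime controlled linear system prescribes each partial derivative of the state separately:
\begin{equation}\label{sys}
\frac{\partial x}{\partial t^\alpha}=M_\alpha x+N_\alpha u_\alpha(t),\qquad \alpha=\overline{1,m}.
\end{equation}
The controls $u_1,\ldots,u_m$ are tied together by the complete integrability conditions. For $m=1$ these conditions are empty, and Kalman's rank test decides controllability, with the same answer on every time interval. A basic question of the multitime theory is what replaces this test.

The controllability of Pfaff systems goes back at least to Khramtsov \cite{Kh}. We use the formulation of Udri\c ste \cite{U} and of Ghiu and Udri\c ste \cite{GU1}. In \cite[Theorem 4.2]{GU1} the rank test is proved under the additional relations
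\begin{equation}\label{extra}
M_\alpha N_\beta N_\beta^\top+N_\beta N_\beta^\top M_\alpha^\top
=M_\beta N_\alpha N_\alpha^\top+N_\alpha N_\alpha^\top M_\beta^\top ,
\end{equation}
and \cite[Example 4.2]{GU1} shows that it can fail without them. The sequel \cite{GU2} gives necessary conditions when (\ref{extra}) is dropped. We prove that for $m\geq2$ no finite combination of rank conditions, and no algorithm, tests complete controllability in general. Undecidable control problems are known for nonlinear and hybrid systems \cite{BT}, and for discrete-time linear systems with nonconvex control sets \cite{F}. Here the equations are linear with constant coefficients, and the controls form a vector space.

Reaching $m=2$ requires a new theorem on real functions. The undecidability proofs of Richardson \cite{R}, Wang \cite{W} and Laczkovich \cite{L} start with one real variable for each Diophantine unknown. They reduce the number of variables by means of functions such as $\sin(x\sin x^j)$, which are not exponential polynomials and so cannot be used here. Ouaknine, Pouly, Sousa-Pinto and Worrell \cite{OPSW} proved that hyperplane reachability is undecidable for semigroups generated by noncommuting matrix exponentials. We obtain undecidability with two commuting generators. The case of one generator is the continuous Skolem problem \cite{BDJB}, \cite{COW}, which to our knowledge remains open.

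Section 2 fixes the definitions. Section 3 builds systems whose controllability space is governed by a given exponential polynomial. Section 4 determines all possible sets of horizons at which controllability fails (Theorem \ref{class}). Section 5 encodes an arbitrary Diophantine equation in two real variables (Theorem \ref{two}). The main result, Theorem \ref{main}, is proved in Section 6, and Section 7 discusses its scope.

\section{Autonomous linear PDE system of first order}

Throughout, a \emph{system} is a PDE system (\ref{sys}) on $\R^m$, with constant matrices $M_\alpha\in\mathcal M_n(\R)$ and $N_\alpha\in\mathcal M_{n,k}(\R)$, $n\geq1$, such that $M_\alpha M_\beta=M_\beta M_\alpha$. We write $\partial_\alpha=\partial/\partial t^\alpha$ and $t\cdot M=\sum_\alpha t^\alpha M_\alpha$. Repeated indices are not summed. The inequality $h>0$ means $h^\alpha>0$ for all $\alpha$. A \emph{cone} is a set stable under multiplication by positive numbers.

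A \emph{control} is a family of $\mathcal C^1$ functions $u_\alpha:\R^m\to\R^k$ satisfying the complete integrability conditions
\begin{equation}\label{cic}
(\partial_\beta-M_\beta)(N_\alpha u_\alpha)=(\partial_\alpha-M_\alpha)(N_\beta u_\beta),\qquad \alpha,\beta=\overline{1,m}.
\end{equation}
For each control, every Cauchy problem for (\ref{sys}) has a unique solution, of class $\mathcal C^2$ on $\R^m$ \cite[Theorem 3.1]{GU1}. We call these solutions \emph{trajectories}. The next definition is taken from \cite[Definition 3.2]{GU1}.

\begin{definition}
The phase $(t_0,x_0)$ transfers to the phase $(t_1,x_1)$ if some trajectory satisfies $x(t_0)=x_0$ and $x(t_1)=x_1$.

a) The phase $(t_0,x_0)$ is controllable if it transfers to $(t_0+h,0)$ for some $h>0$. It is reachable if $(t_0-h,0)$ transfers to it for some $h>0$.

b) The system is completely controllable if $(t_0,x_0)$ transfers to $(t_0+h,0)$ for all $t_0$, all $x_0$ and all $h>0$. It is completely reachable if $(t_0-h,0)$ transfers to $(t_0,x_0)$ for all such $t_0,x_0,h$.

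Replacing $h>0$ by $h\neq0$ gives the corresponding notions of pseudo-controllability and pseudo-reachability.
\end{definition}

\begin{definition}
The controllability space at the horizon $h\in\R^m$ and the exceptional set of the system are
\[
\V(h)=\{e^{-h\cdot M}x(h)-x(0)\mid x\text{ is a trajectory}\},\qquad
Z=\{h\mid \V(h)\neq\R^n\}.
\]
\end{definition}

The space denoted by $\V(t_0,t)$ in \cite{GU1} is $\V(t-t_0)$. The \emph{controllability matrix} $G$ consists of the blocks $M_1^{k_1}\cdots M_m^{k_m}N_\alpha$, with $0\leq k_1,\ldots,k_m\leq n-1$ and $\alpha=\overline{1,m}$.

\begin{proposition}\label{basic}
i) The trajectories are the $\mathcal C^2$ functions $x$ such that $\partial_\alpha x-M_\alpha x$ takes values in $\Img N_\alpha$ for every $\alpha$.

ii) The phase $(t_0,x_0)$ transfers to $(t_0+h,x_1)$ if and only if $e^{-h\cdot M}x_1-x_0\in\V(h)$.

iii) We have $h\notin Z$ if and only if the pairs $(x(0),x(h))$ fill $\R^{2n}$ as $x$ runs over the trajectories. In particular, $0\in Z=-Z$.

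iv) Complete controllability and complete reachability both mean that $Z$ contains no $h>0$. Their pseudo-versions mean that $Z=\{0\}$.

v) If $Z\neq\R^m$, then $\rank G=n$.
\end{proposition}

\begin{proof}
Given $x$ as in i), apply a linear right inverse of $N_\alpha:\R^k\to\Img N_\alpha$ to $\partial_\alpha x-M_\alpha x$. This gives $\mathcal C^1$ functions $u_\alpha$, which satisfy (\ref{cic}) because the operators $\partial_\alpha-M_\alpha$ commute. The converse is clear.

The trajectories form a translation invariant vector space containing all the functions $e^{t\cdot M}x_0$. This gives ii), and then iii) and iv).

By the Hamilton--Cayley theorem, $\Img G$ is invariant under each $M_\alpha$. Hence $\partial_\alpha(e^{-t\cdot M}x)=e^{-t\cdot M}N_\alpha u_\alpha$ takes values in $\Img G$. Thus $\V(h)\subseteq\Img G$, which gives v).
\end{proof}

\begin{definition}
An exponential polynomial is a real-valued function on $\R^m$ that is a finite sum $\sum_j p_j(t)e^{\lambda_j\cdot t}$, with complex polynomials $p_j$ and $\lambda_j\in\C^m$. It is called rational if all its Taylor coefficients at the origin are rational.
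\end{definition}

Exponential polynomials form an algebra. Finitely many of them, together with all their derivatives, span a finite-dimensional real vector space $\E$.

If the generators are rational, then $\E$ has a basis of rational functions in this sense, which we call a \emph{rational basis}. Every rational element of $\E$ has rational coordinates in it. Indeed, comparison of Taylor coefficients shows that the coordinates are the unique solution of a linear system over $\Q$. In particular, the partial derivatives and the evaluation at $0$ have rational matrices in such a basis.

\section{Controlled PDE systems with prescribed controllability space}

In this section $m\geq2$. We first use the integrability conditions to force a part of the control to solve a given homogeneous system. This requires auxiliary states, and it is essential that they remain fully controllable.

Let $S_1,\ldots,S_m$ be commuting endomorphisms of a finite-dimensional real vector space $W$, and put $D_\alpha=\partial_\alpha-S_\alpha$. Let $e_1,\ldots,e_m$ be the unit multi-indices and let $\nu=(1,\ldots,1)$. For each multi-index $\mu$ with $|\mu|\leq m+1$ we take a state $z_\mu\in W$, subject to
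\begin{equation}\label{jet}
D_\alpha z_\mu=
\begin{cases}
z_{\mu+e_\alpha}, & \text{if } |\mu|\leq m,\ \mu+e_\alpha\neq\nu,\\
z_\nu+w_\alpha, & \text{if } \mu+e_\alpha=\nu,\\
v_{\alpha,\mu}, & \text{if } |\mu|=m+1.
\end{cases}
\end{equation}
The control in the direction $\alpha$ is $u_\alpha=\big(w_\alpha,(v_{\alpha,\mu})_{|\mu|=m+1}\big)$, with all components in $W$. The drift operators are
\[
(z_\mu)_\mu\longmapsto(S_\alpha z_\mu+z_{\mu+e_\alpha})_\mu ,
\]
where $z_\mu=0$ for $|\mu|>m+1$. They commute, so (\ref{jet}) is a system.

\begin{proposition}\label{hidden}
i) For every control of $(\ref{jet})$ there is $\psi\in W$ such that
\begin{equation}\label{exo}
w_1(t)=\cdots=w_m(t)=e^{t\cdot S}\psi .
\end{equation}

ii) Let $\psi\in W$ and $h\neq0$. Any prescribed values $z(0)$ and $z(h)$ are attained by a trajectory whose control satisfies $(\ref{exo})$.
\end{proposition}

\begin{proof}
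i) Let $z$ be a trajectory for the given control, and let $\alpha\neq\beta$. The operators $D_\alpha$ and $D_\beta$ commute on $\mathcal C^2$ functions. For $\mu=\nu-e_\alpha-e_\beta$ we have
\[
D_\alpha D_\beta z_\mu=z_\nu+w_\alpha,\qquad D_\beta D_\alpha z_\mu=z_\nu+w_\beta .
\]
Hence all the $w_\alpha$ are equal to one function $w$. For $\mu=\nu-e_\beta$ we have
\[
D_\alpha D_\beta z_\mu=z_{\nu+e_\alpha}+D_\alpha w,\qquad
D_\beta D_\alpha z_\mu=D_\beta z_{\mu+e_\alpha}=z_{\nu+e_\alpha}.
\]
Hence $D_\alpha w=0$. Since $m\geq2$, this applies to every $\alpha$, and (\ref{exo}) follows.

ii) For a polynomial map $\varphi:\R^m\to W$, put
\[
z_\mu=e^{t\cdot S}\partial^\mu\varphi\quad(\mu\neq\nu),\qquad
z_\nu=e^{t\cdot S}(\partial^\nu\varphi-\psi).
\]
Then $D_\alpha z_\mu=e^{t\cdot S}\partial^{\mu+e_\alpha}\varphi$ for every $\mu$, including $\nu$. So (\ref{jet}) holds with (\ref{exo}) and $v_{\alpha,\mu}=e^{t\cdot S}\partial^{\mu+e_\alpha}\varphi$. By Hermite interpolation, the derivatives of $\varphi$ of order at most $m+1$ can be prescribed at the two distinct points $0$ and $h$.
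\end{proof}

Now let $g$ be an exponential polynomial in $s\in\R^m$. Let $\E$ be a finite-dimensional space of exponential polynomials, stable under differentiation, that contains the functions
\[
1,\qquad s^\beta,\qquad g_\beta(s)=s^\beta g(s),\qquad \beta=\overline{1,m}.
\]
On $\E$ we define the operators
\[
A_\alpha=\frac{\partial}{\partial s^\alpha},\qquad T_t=e^{t\cdot A},\qquad K_\beta\phi=\phi(0)\,g_\beta .
\]
Taylor's formula gives $(T_t\phi)(s)=\phi(s+t)$. We take $W=\E^m$, let $S_\alpha$ act as $A_\alpha$ on each component, and define $L_\alpha:W\to\E$ by
\[
L_\alpha(\psi_1,\ldots,\psi_m)=\psi_\alpha+\sum_{\beta=1}^m(K_\beta A_\alpha-A_\alpha K_\beta)\psi_\beta .
\]

\begin{definition}
The system $\Sigma(\E,g)$ has the state $x=(y,z)$, with $y\in\E$. It consists of the equations $(\ref{jet})$ together with
\begin{equation}\label{yeq}
\partial_\alpha y=A_\alpha y+L_\alpha w_\alpha,\qquad \alpha=\overline{1,m}.
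\end{equation}
\end{definition}

Its drift matrices $M_\alpha$ are block diagonal with respect to $(y,z)$. They commute and depend only on $\E$. Its matrices $N_\alpha$ depend affinely on $g_1,\ldots,g_m$.

\begin{theorem}\label{space}
Let $m\geq2$ and $h\neq0$. The controllability space of $\Sigma(\E,g)$ is
\[
\V(h)=\Big\{(\phi,z)\ \Big|\ \begin{pmatrix}\phi(0)\\ \phi(h)\end{pmatrix}\in\Img\Gamma(h)\Big\},
\qquad
\Gamma(h)=\begin{pmatrix}1&-g(-h)\\-g(h)&1\end{pmatrix}.
\]
Consequently, $Z=\{0\}\cup\{h\mid g(h)g(-h)=1\}$.
\end{theorem}

\begin{proof}
By Proposition \ref{hidden} i), every control satisfies $w_\alpha(t)=(T_t\psi_1,\ldots,T_t\psi_m)$ for all $\alpha$, with some $\psi_1,\ldots,\psi_m\in\E$. For any choice of these elements, differentiation shows that the solutions of (\ref{yeq}) are
\begin{equation}\label{ysol}
y(t)=T_t\phi_0+\sum_{\beta=1}^m(t^\beta I+K_\beta)T_t\psi_\beta,\qquad \phi_0\in\E .
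\end{equation}
Therefore
\[
T_{-h}y(h)-y(0)=\sum_{\beta=1}^m\Phi_\beta\psi_\beta,\qquad
\Phi_\beta=h^\beta I+T_{-h}K_\beta T_h-K_\beta .
\]
By Proposition \ref{hidden} ii), the elements $\psi_\beta$ and the end values of $z$ can be chosen independently. Thus $(\phi,z)\in\V(h)$ if and only if $\phi$ belongs to $\E'=\sum_\beta\Img\Phi_\beta$.

Explicitly,
\[
(\Phi_\beta\phi)(s)=h^\beta\phi(s)+\phi(h)(s^\beta-h^\beta)g(s-h)-\phi(0)s^\beta g(s).
\]
Define $\ev:\E\to\R^2$ by $\ev\phi=(\phi(0),\phi(h))^\top$. This map is onto, because $h\neq0$ and $\E$ contains the affine functions. The last formula gives
\[
\ev\circ\,\Phi_\beta=h^\beta\,\Gamma(h)\ev,\qquad
\Phi_\beta=h^\beta I\ \text{ on }\Ker\ev .
\]
Some $h^\beta$ is nonzero. So $\E'$ contains $\Ker\ev$, and $\ev(\E')=\Img\Gamma(h)$. Hence $\E'=\ev^{-1}(\Img\Gamma(h))$.
\end{proof}

For any exponential polynomial $f$, the choice $g=1+f^2$ gives
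\begin{equation}\label{Zf}
Z=\{0\}\cup\{h\mid f(h)=f(-h)=0\}.
\end{equation}

\begin{example}\label{ex}
Let $m=2$ and $f(s)=(s^1-s^2)^2+(s^1s^2-1)^2$. Then
\[
Z=\{(0,0),\,(1,1),\,(-1,-1)\}.
\]
Every state can be steered to every other state from the multitime $(0,0)$ to $(\frac12,\frac12)$, and also from $(\frac12,\frac12)$ to $(1,1)$. Nevertheless, this is impossible from $(0,0)$ to $(1,1)$.
\end{example}

\section{Exceptional sets of controlled PDE systems}

The foregoing construction produces all exceptional sets. The necessity part of the next theorem uses the module approach to constant coefficient systems (see \cite{Ob}). That part is not needed in the later sections.

\begin{theorem}\label{class}
Let $m\geq2$. A set $Z\subseteq\R^m$ is the exceptional set of some system if and only if $0\in Z=-Z$ and $Z$ is the zero set of an exponential polynomial.
\end{theorem}

\begin{proof}
Sufficiency follows from (\ref{Zf}). Conversely, let $Z$ be the exceptional set of a system. Proposition \ref{basic} gives $0\in Z=-Z$.

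Choose real matrices $C_\alpha$ with $\Ker C_\alpha=\Img N_\alpha$. Let $R=\C[\xi_1,\ldots,\xi_m]$, and let $\mathcal N\subseteq R^{1\times n}$ be the submodule generated by the rows of the matrices $C_\alpha(\xi_\alpha I-M_\alpha)$. Put $\mathcal Q=R^{1\times n}/\mathcal N$, and write $[p]$ for the class of a row $p$.

In this proof, a \emph{solution} is a smooth map $x:\R^m\to\C^n$ with $C_\alpha(\partial_\alpha-M_\alpha)x=0$ for all $\alpha$. For $\zeta\in\mathcal Q$ and a solution $x$, the function $\zeta(\partial)x$ is well defined.

The real and imaginary parts of a solution are trajectories. By mollification, every trajectory is a pointwise limit of solutions. Hence, by Proposition \ref{basic} iii), $h\in Z$ if and only if there are constant rows $p,q\in\C^{1\times n}$, not both zero, such that
\begin{equation}\label{rel}
p\,x(t)=q\,x(t+h)\qquad\text{for all solutions $x$ and all $t$.}
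\end{equation}

\emph{Step 1. If $\mathcal N'\subseteq R^{1\times n}$ is a submodule and $r\notin\mathcal N'$, then some smooth $x$ is annihilated by all the operators in $\mathcal N'$ but not by $r(\partial)$.}

We recall the proof of this standard fact. By Krull's intersection theorem, there are a maximal ideal $\mathfrak m$ and an integer $j$ such that $r$ is nonzero in the finite-dimensional module $R^{1\times n}/(\mathcal N'+\mathfrak m^jR^{1\times n})$. Choose a linear form $\ell$ on this module with $\ell(r)\neq0$. Put $x^i(t)=\ell(e^{t\cdot\xi}\epsilon_i)$, where $\epsilon_i$ is the class of the $i$-th unit row. Then $(r'(\partial)x)(t)=\ell(e^{t\cdot\xi}r')$ for every row $r'$, which proves the claim.

For $\zeta\in\mathcal Q$, let $\Lambda(\zeta)$ be the set of $h\in\R^m$ such that $\delta(h\cdot\xi)\zeta=0$ for some nonzero polynomial $\delta$ in one variable.

\emph{Step 2. If $h\neq0$ and $(\ref{rel})$ holds, then $h\in\Lambda([q])$.}

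Put $\sigma=h\cdot\xi$ and let $\lambda\in\C$. A solution with $(h\cdot\partial)x=\lambda x$ satisfies $x(t+h)=e^\lambda x(t)$, and hence $(p-e^\lambda q)x=0$. Step 1, applied to $\mathcal N+(\sigma-\lambda)R^{1\times n}$, gives
\[
[p]-e^\lambda[q]\in(\sigma-\lambda)\mathcal Q\qquad\text{for all }\lambda\in\C .
\]
The module $\mathcal Q$ is finitely generated over $R$, which is a finitely generated algebra over the Noetherian domain $\C[\sigma]$. By generic freeness \cite[Theorem 14.4]{E}, there is a nonzero $\delta\in\C[\sigma]$ such that $\mathcal Q[1/\delta]$ is free over $\C[\sigma,1/\delta]$.

Let $p_i(\sigma)$ and $q_i(\sigma)$ be the coordinates of $[p]$ and $[q]$ in a basis. Then $p_i(\lambda)=e^\lambda q_i(\lambda)$ whenever $\delta(\lambda)\neq0$. Since $e^\lambda$ is not a quotient of polynomials, every $q_i$ is zero. Hence a power of $\delta$ annihilates $[q]$.

\emph{Step 3. The sets $\Lambda(\zeta)$ are vector subspaces, and only finitely many of them are distinct.}

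We have $h\in\Lambda(\zeta)$ if and only if $h\cdot\xi$ is algebraic over $\C$ in $R/\Ann(\zeta)$. The algebraic elements form a subalgebra, so $\Lambda(\zeta)$ is a subspace.

An element is algebraic modulo $\Ann(\zeta)$ if and only if it is algebraic modulo each minimal prime over $\Ann(\zeta)$. These primes are associated to the submodule $R\zeta$, and hence to $\mathcal Q$. A finitely generated $R$-module has only finitely many associated primes \cite[Theorem 3.1]{E}, so the claim follows.

\emph{Step 4. Conclusion.}

Fix one of the subspaces $\Lambda$ from Step 3. Let $F_\Lambda$ be the vector space of constant rows $q$ with $\Lambda\subseteq\Lambda([q])$. Under multiplication by the forms $h\cdot\xi$, $h\in\Lambda$, the classes of these rows generate a finite-dimensional subspace $E_\Lambda\subseteq\mathcal Q$. Let $B(h)$ be multiplication by $h\cdot\xi$ on $E_\Lambda$. These operators commute and depend linearly on $h\in\Lambda$.

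For $h\in\Lambda$, $q\in F_\Lambda$ and a solution $x$, the function
\[
\tau\longmapsto\Big(\big(e^{(1-\tau)B(h)}[q]\big)(\partial)x\Big)(t+\tau h)
\]
has zero derivative. Comparing $\tau=0$ with $\tau=1$ and using Step 1, we find that (\ref{rel}) is equivalent to $[p]=e^{B(h)}[q]$.

Let $\Theta(h)$ be the matrix, in fixed bases, of the linear map
\[
\C^{1\times n}\times F_\Lambda\longrightarrow[\C^{1\times n}]+E_\Lambda,\qquad
(p,q)\longmapsto[p]-e^{B(h)}[q].
\]
Let $Z_\Lambda$ be the set of $h\in\Lambda$ for which this map is not injective. We have just shown that $Z_\Lambda\subseteq Z$. By Step 2, every nonzero point of $Z$ lies in some $Z_\Lambda$.

If $h'$ denotes the orthogonal projection of $h$ onto $\Lambda$, then $Z_\Lambda$ is the zero set of the exponential polynomial
\[
|h-h'|^2+\det\big(\Theta(h')^*\Theta(h')\big).
\]
The product of $|h|^2$ and these finitely many functions has zero set $Z$.
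\end{proof}

\section{Zeros of two-time exponential polynomials}

Let $\cS\subseteq\N$ be a recursively enumerable set. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{M}, there are $d\geq3$ and a polynomial $P$ with integer coefficients such that, for $a\in\N$,
\begin{equation}\label{dprm}
a\in\cS\iff\exists\,y_2,\ldots,y_{d-1}\in\Z:\ P(a,y_2,\ldots,y_{d-1})=0 .
\end{equation}
The indices $0$ and $1$ are reserved for two unknowns that do not occur in $P$.

We shall replace (\ref{dprm}) by two equations in $2d$ unknowns. If these have an integer solution, they will have integer solutions exponentially close to one fixed plane in $\R^{2d}$. The two times will be the coordinates on that plane. The mechanism is the classical near-integrality of the powers of a Pisot number \cite{Sa}.

\begin{proposition}\label{pisot}
The monic polynomial
\[
\Pi(\theta)=\theta^d-\prod_{i=1}^{d-1}(4i\theta-1)
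\]
has constant term $\pm1$, an irrational root $\eta=\eta_1>1$, and $d-1$ distinct roots $\eta_2,\ldots,\eta_d$ in $(0,\frac13)$.
\end{proposition}

\begin{proof}
Since $\Pi(1)<0$, there is a root $\eta>1$. It is irrational, because the only possible rational roots are $\pm1$. Next,
\[
u^d\,\Pi(1/u)=1-u\prod_{i=1}^{d-1}(4i-u).
\]
For $j=\overline{1,d-1}$, the values of $u\prod_i(4i-u)$ at $u=4j-1$ and $u=4j+1$ have opposite signs and modulus at least $3$. So $\Pi$ has a root between $1/(4j+1)$ and $1/(4j-1)$.
\end{proof}

Let $C$ be the companion matrix of $\Pi$ with ones on the superdiagonal. It is an integer matrix with $\det C=\pm1$, and $v=(1,\eta,\ldots,\eta^{d-1})^\top$ satisfies $Cv=\eta v$. For $(p,q)\in\R^d\times\R^d$, put
\[
\Delta=\det(p,Cp,\ldots,C^{d-1}p).
\]
For $i=\overline{0,d-1}$, let $\Delta_i$ be the same determinant with the column $C^ip$ replaced by $q$. If $\Delta\neq0$, Cramer's rule gives
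\begin{equation}\label{cramer}
q=\sum_{i=0}^{d-1}y_iC^ip\iff y_i=\Delta_i/\Delta\quad\text{for all } i .
\end{equation}
Fix an integer $l\geq\max(2,\deg P)$ and define
\[
U=\Delta^2,\qquad Q_a=\Delta^l\,P\Big(a,\frac{\Delta_2}{\Delta},\ldots,\frac{\Delta_{d-1}}{\Delta}\Big).
\]
These are homogeneous polynomials in $(p,q)$, of degrees $2d$ and $dl$, with coefficients in $\Z$ and $\Z[a]$ respectively.

\begin{proposition}\label{lattice}
Let $a\in\N$, and consider the equations
\begin{equation}\label{UQ}
U(\bn)=1,\qquad Q_a(\bn)=0,\qquad \bn\in\Z^{2d}.
\end{equation}

i) If they have a solution, then $a\in\cS$.

ii) Let $a\in\cS$ and let $\mathcal K\subseteq\R^2$ be a nonempty open cone. Then there are a nonzero $\omega\in\mathcal K$ and solutions $\bn_j$ of $(\ref{UQ})$ such that
\[
\pi\bn_j=\eta^j(\omega^1v,\ \omega^2v)+O(3^{-j}),\qquad j\to\infty .
\]
\end{proposition}

\begin{proof}
i) We have $\Delta=\pm1$. So the quotients $\Delta_i/\Delta$ are integers, and they satisfy the equation in (\ref{dprm}).

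ii) Let $b=(0,\ldots,0,1)^\top$. The matrix $(b,Cb,\ldots,C^{d-1}b)$ has ones on its antidiagonal and zeros above it, so its determinant is $\pm1$. In particular, $b$ lies in no proper $C$-invariant subspace. Its coefficient $\gamma$ on $v$, in a basis of eigenvectors, is therefore nonzero. By Proposition \ref{pisot},
\[
C^jb=\gamma\eta^jv+O(3^{-j}).
\]
Take $y_2,\ldots,y_{d-1}$ as in (\ref{dprm}), any integers $y_0,y_1$, and a fixed sign. Put
\[
Y(\theta)=\sum_{i=0}^{d-1}y_i\theta^i,\qquad
\bn_j=\pm\big(C^jb,\ Y(C)C^jb\big).
\]
Since $\det C=\pm1$, we have $U(\bn_j)=1$. By (\ref{cramer}), $Q_a(\bn_j)=0$. The required estimate holds with $\omega=\pm\pi\gamma\,(1,Y(\eta))$.

Since $\eta$ is irrational, the numbers $Y(\eta)$ are dense in $\R$ as $y_0$ and $y_1$ vary. So these integers and the sign can be chosen with $\omega\in\mathcal K$.
\end{proof}

It remains to test (\ref{UQ}) with one rational exponential polynomial. As in \cite{R}, we multiply sines by a polynomial that dominates the derivatives of the equations. Our plane only passes near the lattice points, so we must also round to them with high accuracy. Analytic rounding maps are familiar from simulations of Turing machines, for example in \cite{GCB}.

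\begin{theorem}\label{two}
For every recursively enumerable set $\cS\subseteq\N$ there are finitely many even rational exponential polynomials $f_i$ on $\R^2$ such that the functions $F_a=\sum_ia^if_i$, $a\in\N$, have the following properties.

i) If $a\notin\cS$, then $F_a>0$ on $\R^2$.

ii) If $a\in\cS$, then every nonempty open cone contains an unbounded set of zeros of $F_a$.

iii) All the $F_a$ are positive on one neighbourhood of the origin.
\end{theorem}

\begin{proof}
\emph{Step 1. Rounding.} Fix an integer $r$ with $9^r>\eta^{2dl}$, and put
\[
c_r=4^r\binom{2r}{r}^{-1}\geq1,\qquad \Psi(\tau)=c_r\int_0^\tau\sin^{2r}s\,\mathrm ds .
\]
The mean value of $c_r\sin^{2r}$ is $1$. Hence $\Psi(\tau)-\tau$ is a rational linear combination of $\sin2\tau,\ldots,\sin2r\tau$. In particular, $\Psi$ is odd and fixes every multiple of $\pi$.

If $i\in\Z$ and $|\tau-\pi i|\leq\pi/2$, then $\sin^{2r}$ is monotone between $\pi i$ and $\tau$. It follows that $|\Psi(\tau)-\pi i|\leq2c_r\sin^{2r}\tau$.

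For $t=(t^1,t^2)\in\R^2$ and a real parameter $\theta$, put
\[
(\tau_1,\ldots,\tau_{2d})=(t^1,\theta t^1,\ldots,\theta^{d-1}t^1,\ t^2,\theta t^2,\ldots,\theta^{d-1}t^2),
\]
\[
X=\big(\Psi(\tau_1),\ldots,\Psi(\tau_{2d})\big),\qquad
\varepsilon=2c_r\sum_{i=1}^{2d}\sin^{2r}\tau_i .
\]
If $\bn\in\Z^{2d}$ consists of integers nearest to the numbers $\tau_i/\pi$, then
\begin{equation}\label{round}
\|X-\pi\bn\|_\infty\leq\varepsilon .
\end{equation}

\emph{Step 2. The test function.} The partial derivatives of $U$ and $Q_a$ have degree less than $dl$ in the $2d$ variables, and their coefficients are polynomials in $a$. By the mean value theorem, there is $L\in\Z[a]$, with $L\geq1$ on $\N$, such that $B_a(X)=L(a)(1+|X|^2)^{dl}$ satisfies
\begin{equation}\label{lip}
|U(X)-U(X')|+|Q_a(X)-Q_a(X')|\leq B_a(X)\,\|X-X'\|_\infty
\end{equation}
for all $a\in\N$ and all $X,X'\in\R^{2d}$ with $\|X-X'\|_\infty\leq1$. Let $c$ be the integer nearest to $\pi^{2d}$, and define
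\[
H_a(t;\theta)=\big(U(X)-c\big)^2+Q_a(X)^2+\big(B_a(X)\,\varepsilon\big)^2 .
\]
This is a polynomial in $a$ whose coefficients are exponential polynomials in $t$. It is even in $t$, because $X$ is odd, while $U$, $Q_a^2$, $B_a$ and $\varepsilon$ are even. Its Taylor coefficients at $t=0$ lie in $\Q[a,\theta]$.

\emph{Step 3. If $H_a(t;\eta)\leq1$ for some $t$, then $a\in\cS$.}

At such a point, $\varepsilon\leq B_a(X)\varepsilon\leq1$. From (\ref{round}) and (\ref{lip}) we get $|U(\pi\bn)-c|\leq2$ and $|Q_a(\pi\bn)|\leq2$. By homogeneity,
\[
\pi^{2d}\,|U(\bn)-1|\leq\tfrac52,\qquad \pi^{dl}\,|Q_a(\bn)|\leq2 .
\]
Since $U(\bn)$ and $Q_a(\bn)$ are integers, $\bn$ solves (\ref{UQ}). Proposition \ref{lattice} i) gives $a\in\cS$.

\emph{Step 4. If $a\in\cS$ and $\frac14<\kappa<1$, then the equation $H_a(t;\eta)=\kappa$ has an unbounded set of solutions in every nonempty open cone $\mathcal K$.}

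Take $\omega$ and $\bn_j$ from Proposition \ref{lattice} ii), and put $t_j=\eta^j\omega$. At $t=t_j$ and $\theta=\eta$ we have $(\tau_1,\ldots,\tau_{2d})=\pi\bn_j+O(3^{-j})$. So (\ref{round}) holds with $\bn=\bn_j$ for large $j$, and
\[
\varepsilon=O(9^{-rj}),\qquad B_a(X)=O(\eta^{2dlj}).
\]
The choice of $r$ gives $B_a(X)\varepsilon\to0$. By (\ref{lip}), $U(X)\to\pi^{2d}$ and $Q_a(X)\to0$. Hence
\[
H_a(t_j;\eta)\longrightarrow(\pi^{2d}-c)^2\leq\tfrac14 .
\]
The segment from $t_j$ to $t_j+(\pi,0)$ contains a point with $|\sin t^1|=1$. At that point $\varepsilon\geq2$, so $H_a\geq4$. For large $j$ the segment lies in $\mathcal K$, and the intermediate value theorem gives a solution on it.

\emph{Step 5. Rational coefficients.} Choose a rational $\rho>0$ such that $\kappa=\rho(\eta-1)$ lies in $(\frac14,1)$. Define
\[
F_a(t)=\prod_{i=1}^d\Big(H_a(t;\eta_i)-\rho(\eta_i-1)\Big).
\]
Each Taylor coefficient of $F_a$ is a symmetric polynomial in $\eta_1,\ldots,\eta_d$ over $\Q[a]$, and therefore belongs to $\Q[a]$. So $F_a=\sum_ia^if_i$, with even rational exponential polynomials $f_i$.

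For $i\geq2$ the number $\eta_i$ is real and less than $1$. Since $H_a(t;\eta_i)\geq0$, the $i$-th factor is positive. Thus $F_a(t)$ has the same sign as $H_a(t;\eta)-\kappa$. Steps 3 and 4 now give i) and ii).

Finally, $U(X)$ does not depend on $a$ and vanishes at $t=0$, while $c>1$. So $(U(X)-c)^2>1$ near the origin, which gives iii).
\end{proof}

\begin{corollary}
There are two commuting integer matrices $A_1,A_2$ and an integer row $p$ for which the following problem is undecidable: given an integer vector $b$, are there $t^1,t^2\geq0$ with $p\,e^{t^1A_1+t^2A_2}b=0$?
\end{corollary}

\begin{proof}
Take a nonrecursive $\cS$. Let $\E$ be spanned by the $f_i$ and their derivatives, and let $A_1,A_2$ be the partial derivatives on $\E$. Then $F_a(t)=(e^{t\cdot A}F_a)(0)$. In a rational basis, the matrices $A_1,A_2$, the evaluation at $0$ and the vector $F_a$ are rational, and the last depends polynomially on $a$. Clearing denominators only rescales $t$ and $F_a$.
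\end{proof}

\section{Undecidability of multitime controllability}

\begin{theorem}\label{main}
Let $m\geq2$ and let $\cS\subseteq\N$ be recursively enumerable.

a) There are dimensions $n,k$, commuting integer matrices $M_1,\ldots,M_m$, and matrices $N_1(a),\ldots,N_m(a)$ with entries in $\Z[a]$, such that the corresponding systems $\Sigma_a$, $a\in\N$, have the following properties.

\begin{itemize}
\item[i)] If $a\notin\cS$, the exceptional set of $\Sigma_a$ is $\{0\}$.
\item[ii)] If $a\in\cS$, the exceptional set meets every nonempty open cone in an unbounded set.
\item[iii)] For every $a$, the exceptional set has measure zero and avoids a punctured ball about the origin that is independent of $a$. In particular, $\rank G=n$.
\end{itemize}
Thus $\Sigma_a$ is completely controllable if and only if $a\notin\cS$. The same holds for complete reachability and for the two pseudo-versions.

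b) There are one system with $m$ times and integer matrices, and a vector $x_0(a)$ with entries in $\Z[a]$, such that for $a\in\N$ the phase $(0,x_0(a))$ is controllable if and only if $a\in\cS$. The same holds for reachability and for the two pseudo-versions.
\end{theorem}

\begin{proof}
Regard the functions $F_a$ of Theorem \ref{two} as functions on $\R^m$ that depend only on the first two coordinates. The projection of an open cone onto these coordinates is an open cone. So all three conclusions of that theorem remain valid on $\R^m$.

It is enough to construct rational data. Indeed, multiplying all the $M_\alpha$ and $N_\alpha$ by a positive integer $\lambda$ replaces the trajectories $x(t)$ by $x(\lambda t)$, and hence replaces $\V(h)$ by $\V(\lambda h)$. Multiplying $x_0(a)$ by a positive integer does not affect its membership in a subspace.

a) Write $1+F_a^2=\sum_ia^ig^{(i)}$, where the $g^{(i)}$ are rational exponential polynomials. Let $\E$ be spanned by the functions $1$, $s^\beta$, $s^\beta g^{(i)}$ and all their derivatives. This space does not depend on $a$. Put
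\[
\Sigma_a=\Sigma(\E,\,1+F_a^2),
\]
written in a rational basis of $\E$. Its drift matrices are rational and independent of $a$, and its control matrices have entries in $\Q[a]$.

Since $F_a$ is even, formula (\ref{Zf}) shows that the exceptional set is $\{0\}\cup F_a^{-1}(0)$. It has measure zero, because $F_a$ is analytic and $F_a(0)>0$. The other assertions follow from Theorem \ref{two} and Proposition \ref{basic}.

b) Let $\E$ be spanned by $1$, the $s^\beta$, the $f_i$ and all their derivatives. Consider $\Sigma(\E,1)$ in a rational basis. Here $\Img\Gamma(h)$ is spanned by $(1,-1)^\top$, so Theorem \ref{space} gives
\[
\V(h)=\{(\phi,z)\mid\phi(0)+\phi(h)=0\},\qquad h\neq0 .
\]
The vector $x_0(a)=\big(F_a-\tfrac12F_a(0),\,0\big)$ has coordinates in $\Q[a]$. For $h\neq0$, it lies in $\V(h)$ exactly when $F_a(h)=0$. If $a\notin\cS$, this never happens. If $a\in\cS$, it happens for some $h>0$ and also for $-h$. Proposition \ref{basic} ii) completes the proof.
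\end{proof}

\begin{corollary}\label{cor}
For every $m\geq2$ the following statements hold.

i) For suitable fixed $n$ and $k$, no algorithm decides complete controllability of systems with integer matrices.

ii) For these $n$ and $k$, the completely controllable systems do not form a semialgebraic set. In particular, they are not described by any finite Boolean combination of rank conditions on matrices that depend polynomially on the entries of the $M_\alpha$ and $N_\alpha$.

iii) For one fixed system with integer matrices, no algorithm decides whether a phase $(0,x_0)$, $x_0\in\Z^n$, is controllable. Moreover, there is no computable function $\beta:\Z^n\to\N$ such that every controllable phase of this form transfers to $(h,0)$ for some $h>0$ with $|h|\leq\beta(x_0)$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} to a nonrecursive set $\cS$. This gives i) and the first assertion of iii).

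If the set in ii) were semialgebraic, then $\N\setminus\cS$ would be the intersection of $\N$ with a semialgebraic subset of $\R$. It would therefore be finite or cofinite, a contradiction.

Finally, suppose that $\beta$ exists, and let $\lambda$ be the scaling factor used in the proof of Theorem \ref{main} b). The minimum of $H_a(\,\cdot\,;\eta)$ on the disc $|t|\leq\lambda\beta(x_0(a))$ can be computed to any accuracy from $a$. It is at most $\kappa<1$ if $a\in\cS$, and greater than $1$ otherwise. This would decide $\cS$.
\end{proof}

\section{Comments}

The condition $m\geq2$ is optimal. For $m=1$ the exceptional set is $\{0\}$ or $\R$, and Kalman's test tells which. The difference appears in Proposition \ref{hidden}, where a second time lets the integrability conditions impose differential equations on the control. Transfers can then no longer be concatenated, as Example \ref{ex} shows. The relations (\ref{extra}) exclude this behaviour for strictly ordered multitimes. By Corollary \ref{cor}, any effective criterion for complete controllability needs some restriction on the system.

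The results of Section 6 do not depend on using $\mathcal C^1$ controls. The controls constructed in Proposition \ref{hidden} ii) are analytic. In the other direction, the proof of Proposition \ref{hidden} i) and formula (\ref{ysol}) remain valid for distributions. So Theorem \ref{space} is unchanged if one admits locally integrable controls and continuous states that satisfy (\ref{sys}) weakly. We make no claim about the piecewise interpretation discussed in \cite[Section 5]{GU1}, where states may jump and uniqueness is lost.

The undecidable statements all quantify over an unbounded set of horizons, and we do not assert undecidability at one given horizon. The dimensions $n$ and $k$ in our construction are very large and have not been estimated. In particular, the construction does not cover scalar controls, $k=1$. Nor does it settle the continuous Skolem problem: in Proposition \ref{lattice} one time carries the vector $C^jb$, the other carries $Y(C)C^jb$, and both are needed to recover the Diophantine unknowns.

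\begin{thebibliography}{99}

\bibitem{BDJB} P. C. Bell, J.-C. Delvenne, R. M. Jungers, V. D. Blondel, \emph{The continuous Skolem--Pisot problem.} Theoretical Computer Science 2010; {\bf 411}, pp. 3625 -- 3634.

\bibitem{BT} V. D. Blondel, J. N. Tsitsiklis, \emph{A survey of computational complexity results in systems and control.} Automatica 2000; {\bf 36}, pp. 1249 -- 1274.

\bibitem{COW} V. Chonev, J. Ouaknine, J. Worrell, \emph{On the Skolem problem for continuous linear dynamical systems.} ICALP 2016; arXiv:1506.00695.

\bibitem{E} D. Eisenbud, \emph{Commutative Algebra with a View Toward Algebraic Geometry.} Springer, 1995.

\bibitem{F} N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, J. Worrell, \emph{On the decidability of reachability in linear time-invariant systems.} HSCC 2019; arXiv:1802.06575.

\bibitem{GU1} C. Ghiu, C. Udri\c ste, \emph{Multitime controlled linear PDE systems.} arXiv:1201.0256, 2012.

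\bibitem{GU2} C. Ghiu, C. Udri\c ste, \emph{A decision functional for multitime controllability.} arXiv:1201.0259, 2012.

\bibitem{GCB} D. S. Gra\c ca, M. L. Campagnolo, J. Buescu, \emph{Computability with polynomial differential equations.} Advances in Applied Mathematics 2008; {\bf 40}, pp. 330 -- 349.

\bibitem{Kh} O. V. Khramtsov, \emph{On the controllability of autonomous Pfaffian systems} (in Russian). Differentsial'nye Uravneniya 1985; {\bf 21}(11), pp. 1933 -- 1939.

\bibitem{L} M. Laczkovich, \emph{The removal of $\pi$ from some undecidable problems involving elementary functions.} Proceedings of the American Mathematical Society 2003; {\bf 131}, pp. 2235 -- 2240.

\bibitem{M} Yu. V. Matiyasevich, \emph{Hilbert's Tenth Problem.} MIT Press, 1993.

\bibitem{Ob} U. Oberst, \emph{Multidimensional constant linear systems.} Acta Applicandae Mathematicae 1990; {\bf 20}, pp. 1 -- 175.

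\bibitem{OPSW} J. Ouaknine, A. Pouly, J. Sousa-Pinto, J. Worrell, \emph{On the decidability of membership in matrix-exponential semigroups.} Journal of the ACM 2019; {\bf 66}(3), Article 15.

\bibitem{R} D. Richardson, \emph{Some undecidable problems involving elementary functions of a real variable.} Journal of Symbolic Logic 1968; {\bf 33}, pp. 514 -- 520.

\bibitem{Sa} R. Salem, \emph{Algebraic Numbers and Fourier Analysis.} Heath, 1963.

\bibitem{U} C. Udri\c ste, \emph{Multitime controllability, observability and bang-bang principle.} Journal of Optimization Theory and Applications 2008; {\bf 139}(1), pp. 141 -- 157.

\bibitem{W} P. S. Wang, \emph{The undecidability of the existence of zeros of real elementary functions.} Journal of the ACM 1974; {\bf 21}, pp. 586 -- 589.

\end{thebibliography}
\end{document}
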